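# Approximating Arc Orienteering when the Required Arcs Form a Bounded Number of Components

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Team Orienteering Arc Routing Problem (TOARP), vehicles with a time limit must traverse the required arcs of a directed graph and may use their spare time to collect profits on optional arcs. We study instances in which the required arcs and the depot form a bounded number of connected components.

For one vehicle, we show that any $\alpha$-approximation for directed point-to-point orienteering yields a $44\alpha$-approximation that services every required arc and never exceeds the time limit. The reduction is deterministic and polynomial. With a recent algorithm of Zhao and Xiao, the factor is a constant. For $K$ vehicles we obtain the factor $44\alpha+1$, within the time limit, when each vehicle has its own required arcs in a bounded number of components. When the vehicles share the required arcs, we obtain the factor $44\alpha$ with routes that take at most $2-1/K$ times the limit. With an unbounded number of components, or with two vehicles sharing the required arcs, even finding a feasible solution is NP-hard.

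**Keywords:** Team Orienteering Arc Routing Problem, Required arcs, Profits, Approximation algorithms.

## 1 Introduction

In the routing problems with profits for which approximation algorithms are known, the vehicle is usually free to reject any customer. The algorithms depend on this freedom: they build a walk that is too long and keep its best portion. A carrier with regular contracts cannot do this, because a portion of a route does not fulfil the contracts.

Consider a truckload carrier that has to move certain loads and wants to fill its remaining hours with loads from the spot market. Archetti, Speranza, Corberán, Sanchis and Plana [2] introduced the TOARP to model this situation, which they describe as the usual one. They studied the polyhedron obtained by removing the time limit and designed a branch-and-cut algorithm. A matheuristic [1] and a column generation method [17] followed. We ask whether a fixed fraction of the best attainable profit can be secured in polynomial time, with all contracts honored and no overtime.

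Without required arcs, the problem reduces to node orienteering (see Gavalas et al. [13]). For directed orienteering, polylogarithmic factors were obtained in [7] and [16], and the latter gives a logarithmic factor when combined with [19]. A constant factor has recently been obtained by Zhao and Xiao [20].

Without optional arcs, the one-vehicle problem is the Directed Rural Postman Problem. It is NP-hard in general [15]. It is polynomial when the required arcs are connected [10] or have a bounded number of components [11], a number that is expected to be small in applications [4]. Christalla and Traub [8] study directed walks between many sources and sinks, but minimize the length needed to visit every vertex. We know of no approximation guarantee under a strict time limit that covers both kinds of arcs, even for one vehicle and connected required arcs.

The combination has its own difficulties. Between two contracts the vehicle travels a *leg*, and the ends of the contracts can be matched to their beginnings in exponentially many ways. A profitable matching may differ from the cheapest one by a single long alternating cycle that uses all the spare time, and no part of such a cycle is a solution. Moreover, adding up the profits of the legs counts some customers many times, while a flow model that counts them once may collect them on subtours detached from the route.

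In this paper we overcome these difficulties. Given an $\alpha$-approximation for directed point-to-point orienteering, we obtain a $44\alpha$-approximation for one vehicle, for any fixed number of required components (Theorem 5). The factor does not depend on that number. Directed orienteering is a special case, so the two problems have the same approximability up to a constant. Theorems 6 and 7 give the extensions to fleets stated in the abstract.

The algorithm puts prices on the customers and on the ends of the legs. A dynamic program, exact in the traveling times, then finds either a good solution or a cheap closed walk that is underpriced. If it never finds a good solution, these walks form a valuable fractional packing. A covering argument shows that either some of them already give a good solution or their union has components of small diameter. In the latter case a long alternating cycle can be cut and closed cheaply. A splitting lemma controls repeated counting and prevents detached subtours.

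Several ingredients are borrowed. Measuring a walk by its excess over a shortest path is due to Blum et al. [5]. Dürr, El Maalouly and Wulf [9] treat cheap and expensive alternating cycles separately in order to approximate exact matching. Our use of the ellipsoid method follows Carr and Vempala [6]. The splitting lemma is a form of loop erasure, and the covering argument is the classical one of Vitali.

Section 2 fixes the notation and explains the restrictions. Section 3 introduces the auxiliary problem at the center of the proof. The fractional packing is built in Section 4 and rounded in Section 5. Section 6 derives the algorithms for the TOARP, and Section 7 concludes.

## 2 The problem

Let $G=(V,A)$ be a directed graph with depot $1$ and integer traveling times $t_a\ge 0$. Loops and parallel arcs are allowed. Let $A_R$ and $A'$ be disjoint sets of *required* and *optional* arcs, and let each $a\in A'$ have an integer profit $s_a\ge0$.

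A *route* is a closed walk through the depot. A *solution* consists of $K$ routes that together traverse all required arcs. It is *feasible* if each route takes time at most $T$. Its profit is the sum of $s_a$ over the optional arcs traversed at least once. All numbers are written in binary, and $d(u,v)$ denotes the shortest traveling time from $u$ to $v$.

Let $R$ consist of $A_R$ and a new loop of time zero at the depot. We write $\kappa$ for the number of weakly connected components of the graph formed by the arcs of $R$.

For a walk or family of walks $W$, let $V(W)$ be the set of vertices visited. If $w$ is a weight function on vertices, $w(W)$ means $w(V(W))$, so each vertex counts once. Times and costs of arcs are counted with multiplicity.

In *directed orienteering* we are given a digraph with nonnegative integer lengths, nonnegative rational vertex prizes $w$, two possibly equal vertices $a,b$ and a budget. We seek an $a$–$b$ walk $P$ within the budget that maximizes $w(P)$. Throughout, we assume a deterministic polynomial-time subroutine that returns such a walk with at least $1/\alpha$ of the optimal prize, where $\alpha\ge1$ is a known rational number.

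By [20, Theorem 1], $\alpha$ can be taken to be an absolute constant. That paper is a preprint, and our proofs use the subroutine only as a black box. They remain valid if $\alpha$ depends on the number of vertices, which is $|V|+|A'|$ in all our calls.

**Lemma 1** *Given $a,b$, prizes $w$, a target $\pi\ge0$ and a bound $U\ge 0$, in polynomial time we can either*

- *find an $a$–$b$ walk of length at most $U$ and prize at least $\pi$ that is no longer than any $a$–$b$ walk of prize at least $\alpha\pi$, or*
- *conclude that no $a$–$b$ walk of length at most $U$ has prize at least $\alpha\pi$.*

**Proof:** Say that an integer budget *succeeds* if some $a$–$b$ walk fits in it and the subroutine returns a prize of at least $\pi$. If a budget fails, no walk within it has prize $\alpha\pi$ or more. If $\lfloor U\rfloor$ fails, we have the second outcome. Otherwise, since $-1$ fails, bisection finds a budget $B$ that succeeds while $B-1$ fails. The walk returned for $B$ gives the first outcome. ♦

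The following observations place our results.

**Note 1** Deciding feasibility is NP-hard for $K=1$ when $\kappa$ is unbounded [15]. It is also NP-hard for $K=2$ and $\kappa=1$. Indeed, given an instance $n_1,\dots,n_m$ of PARTITION, take required loops with these times at the depot and let $T=\frac12\sum n_i$. Unless P = NP, neither case admits an approximation algorithm that respects the time limit.

**Note 2** The case $K=\kappa=1$ contains directed orienteering with budget $B$. Make $a$ the depot, add a required arc $(b,a)$ of time $B+1$, set $T=2B+1$, and represent each prize by an optional loop of time zero.

**Note 3** The same case contains the maximum-profit assignment problem with a budget $B$. Direct the edges of the bipartite graph from left to right and make them optional. Add required arcs of time $B+1$ from the depot to each left vertex and from each right vertex to the depot. Let $T$ be their total time plus $B$. Feasible routes then correspond to perfect matchings within the budget. The problem of [9] is the special case in which costs and profits coincide and lie in $\{0,1\}$. The approximation scheme of [3] concerns matchings that need not be perfect.

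## 3 The Assignment Orienteering Problem

An instance of the *Assignment Orienteering Problem* (AOP) consists of:

- a digraph $D=(N,E)$ with integer arc costs $c_e\ge0$ and integer vertex profits $p_v\ge0$;
- sources $a_1,\dots,a_q$ and sinks $b_1,\dots,b_q$ in $N$, not necessarily distinct;
- for each $i$, a walk $B_i$ of cost zero from $a_i$ to $b_i$, called a *base leg*;
- a rational budget $\Delta>0$.

A *leg* with labels $(i,j)$ is a walk in $D$ from $a_i$ to $b_j$, possibly a single vertex. A *plan* is a family of $q$ legs in which each index occurs once as a source label and once as a sink label. A plan $F$ is *feasible* if $c(F)\le\Delta$. The objective is to maximize $p(F)$ over feasible plans. In Sections 3 to 5, OPT denotes this maximum.

For each $i$, add a new arc $g_i$ of cost zero from $b_i$ to $a_i$, called a *gate*. A *circuit* is a closed walk that traverses at least one gate. Deleting its gates leaves legs, where the leg between $g_i$ and $g_j$ has labels $(i,j)$. A circuit is *proper* if it traverses no gate twice. The legs of a plan, joined by the gates, form proper circuits that use each gate exactly once in total. The next lemma goes in the other direction.

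**Lemma 2** *Let $\mathcal Z$ be a family of circuits of total cost $C$ that traverses each gate at most $h$ times in total. We can find $h$ plans, each of cost at most $C$, that together visit $V(\mathcal Z)$.*

**Proof:** If $g_i$ is traversed $h_i$ times, then $i$ is the source label of $h_i$ legs and the sink label of $h_i$ legs. Add $h-h_i$ copies of $B_i$. The legs are now the edges of an $h$-regular bipartite multigraph on the labels. By König's theorem, they split into $h$ perfect matchings. ♦

We only need $h=1$ and $h=2$. The following lemma converts profits that are added up leg by leg into profits that are really collected.

**Lemma 3** *Let $P_1\gamma_1P_2\gamma_2\cdots P_r\gamma_r$ be a closed walk in any digraph, where the $P_j$ are walks and the $\gamma_j$ are distinguished arc traversals. In polynomial time we can partition its arc traversals into closed walks $Z_1,\dots,Z_m$, each containing some $\gamma_j$, such that for all vertex weights $w\ge0$,*

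$$\sum_{j=1}^r w(P_j)\le 2\sum_{k=1}^m w(Z_k).$$

**Proof:** Start with $Q=P_1$ and consider $P=P_{j+1}$ for $j=1,\dots,r-1$. The walk $Q$ always leads from the first vertex of $P_1$ to the last vertex of $P_j$.

If $Q$ and $P$ have no common vertex, replace $Q$ by $Q\gamma_jP$, which has weight $w(Q)+w(P)$.

Otherwise, let $v$ be the first vertex of $Q$ that lies on $P$. Write $Q=Q'Q''$, cutting at the first occurrence of $v$, and $P=P'P''$, cutting at any occurrence of $v$. Output the closed walk $Z=Q''\gamma_jP'$ and replace $Q$ by $Q'P''$. The only common vertex of $Q'$ and $P''$ is $v$. Hence

$$w(Q)+w(P)\le \big(w(Q')-w_v+w(Q'')\big)+\big(w(P')+w(P'')\big)\le w(Q'P'')+2w(Z).$$

At the end, output $Q\gamma_r$, which has weight $w(Q)$. Adding the relations obtained at all steps proves the claim. ♦

## 4 A fractional packing of circuits

Fix a rational target $\theta>0$ and put

$$\mu=14\theta/\Delta .$$

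A plan is *good* if it is feasible and has profit at least $\theta$. In this section and the next we describe a polynomial-time procedure that finds a good plan whenever

$$\mathrm{OPT}\ge 37\alpha\theta. \tag{1}$$

### 4.1 Separation

We use prices $\tau_i$ on the gates and $\sigma_v$ on the vertices, subject to

$$\tau\ge0,\qquad \sigma\ge0,\qquad \sum_{i=1}^q\tau_i+\sigma(N)\le4\theta. \tag{2}$$

For a proper circuit $Z$, let $\tau(Z)$ be the total price of its gates.

**Theorem 1** *Suppose that (1) holds. Let $(\tau,\sigma)$ be rational prices satisfying (2), and let $w_v=\max\{p_v-\sigma_v,0\}$. In polynomial time we can find a proper circuit $Z$ with*

$$c(Z)\le\Delta\qquad\text{and}\qquad w(Z)>\mu c(Z)+\tau(Z). \tag{3}$$

**Proof:** Let $\varepsilon=\theta/(4q)$. For all labels $i,j$ and all levels $h=0,\dots,148q$, apply Lemma 1 to $a_i,b_j$ with lengths $c$, prizes $w$, target $h\varepsilon$ and bound $\Delta$. Store the legs found in a table. Give the entry $(i,j,h)$ the integer *score* $h-\lceil2\tau_j/\varepsilon\rceil$, which lies between $-32q$ and $148q$.

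We first show that some circuit $Y$, made of at most $q$ table entries, satisfies

$$c(Y)\le\Delta\qquad\text{and}\qquad \varepsilon\cdot\mathrm{score}(Y)>2\mu c(Y), \tag{4}$$

where the score of $Y$ is the sum of the scores of its legs.

Take an optimal plan. Replace each of its legs $P$ by the entry with the same labels and with level

$$h(P)=\min\{148q,\lfloor w(P)/(\alpha\varepsilon)\rfloor\}.$$

By Lemma 1 this entry exists and costs at most $c(P)$. We claim that

$$\varepsilon\sum_P h(P)\ge37\theta-\sigma(N)-q\varepsilon .$$

If some level equals $148q$, this holds because $148q\varepsilon=37\theta$. Otherwise it follows from $\sum_P w(P)\ge \mathrm{OPT}-\sigma(N)$, from (1) and from $\alpha\ge1$.

Each sink label occurs once, so $\varepsilon$ times the total score of the new plan is at least

$$37\theta-\sigma(N)-2\sum_i\tau_i-2q\varepsilon\ \ge\ 37\theta-8\theta-\theta/2\ >\ 28\theta=2\mu\Delta .$$

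The new plan costs at most $\Delta$. Therefore one of its circuits satisfies (4).

A circuit satisfying (4) can be found by dynamic programming. Consider sequences of entries in which the sink label of each entry is the source label of the next. For each first source label, last sink label, number of entries at most $q$, and total score, compute a cheapest such sequence. There are polynomially many states, and the costs are not rounded. Test (4) on the states whose first and last labels agree.

Let $Y$ be the circuit found, and let $j(P)$ denote the sink label of a leg $P$. By (4),

$$\sum_{P\text{ leg of }Y}\big(w(P)-2\mu c(P)-2\tau_{j(P)}\big)>0. \tag{5}$$

Cutting $Y$ at repeated gates partitions its legs into proper circuits. One of them still satisfies (5). Apply Lemma 3 to it, with the gates as distinguished arcs. The pieces $Z_1,\dots,Z_m$ are proper circuits of cost at most $\Delta$, and

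$$\sum_k\big(2w(Z_k)-2\mu c(Z_k)-2\tau(Z_k)\big)>0.$$

One piece satisfies (3). ♦

If (1) fails, the dynamic program may find no circuit satisfying (4). In that case we abandon the target $\theta$.

### 4.2 The packing

Call a proper circuit $Z$ *short* if $c(Z)<\Delta/14$ and $p(Z)\ge\mu c(Z)$. A *packing* is a list of pairs $(Z,S)$, with $Z$ short and $S\subseteq V(Z)$, together with weights $x_{Z,S}\ge0$ such that

$$\sum_{(Z,S):\,g_i\in Z}x_{Z,S}\le1\qquad i=1,\dots,q, \tag{6}$$

$$\sum_{(Z,S):\,v\in S}x_{Z,S}\le1\qquad \forall v\in N, \tag{7}$$

$$\sum_{(Z,S)}x_{Z,S}\big(p(S)-\mu c(Z)\big)>4\theta. \tag{8}$$

**Theorem 2** *If (1) holds, then in polynomial time we can find a good plan or a packing.*

**Proof:** Consider the polytope of prices defined by (2) and by

$$\tau(Z)+\sigma(S)\ge p(S)-\mu c(Z)\qquad\text{for all short }Z\text{ and all }S\subseteq V(Z). \tag{9}$$

Each inequality has polynomial encoding length. We run the ellipsoid method for deciding emptiness, which takes polynomial time given a separation oracle [14, Chapter 6].

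If a query point violates (2), we return the violated inequality. Otherwise we compute a circuit $Z$ satisfying (3). If $p(Z)\ge\theta$, Lemma 2 gives a good plan and we stop. If not, then

$$\mu c(Z)<w(Z)\le p(Z)<\theta,$$

so $Z$ is short. With $S=\{v\in V(Z):p_v>\sigma_v\}$ we have $w(Z)=p(S)-\sigma(S)$. By (3), the inequality (9) for $(Z,S)$ is violated, and we return it.

Unless a good plan is found, every query is rejected, and the method declares the polytope empty after polynomially many queries. The same run is valid for the polytope defined by (2) and only the inequalities returned. Hence that polytope is empty too.

Thus the minimum of $\sum_i\tau_i+\sigma(N)$, over nonnegative prices satisfying the returned inequalities (9), exceeds $4\theta$. The minimum is finite because every circuit has a gate. The dual of this linear program maximizes the left-hand side of (8) subject to (6) and (7). An optimal dual solution is a packing. ♦

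## 5 Rounding the packing

Suppose that we have a packing. Let $\mathcal C$ consist of its circuits and the $q$ circuits $B_ig_i$. All of them are short. Let $H$ be the digraph formed by their vertices and arcs. In particular, $H$ contains all gates.

### 5.1 Covering

**Lemma 4** *In polynomial time we can find a good plan, or else the following holds: for any two vertices $u,v$ in the same weak component of $H$, there is a directed $u$–$v$ path in $H$ of cost less than $3\Delta/14$.*

**Proof:** Scan $\mathcal C$ in order of nonincreasing cost. Select a circuit if it has no vertex in common with those already selected.

Suppose the selected circuits cost at least $\Delta/14$ in total. Then an initial part of the selection has total cost between $\Delta/14$ and $\Delta/7$. Its circuits are vertex-disjoint, so they use distinct gates and their profits add up. Their total profit is at least $\mu\Delta/14=\theta$, and Lemma 2 gives a good plan.

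Now suppose they cost less than $\Delta/14$. Assign each $Z\in\mathcal C$ to a selected circuit $Y$ that meets $Z$ and has $c(Y)\ge c(Z)$, assigning each selected circuit to itself. Call the union of the circuits assigned to $Y$ its *cluster*. Within the cluster, we can go from any vertex to any other at cost at most $3c(Y)$: follow one assigned circuit, then $Y$, then another assigned circuit.

The clusters cover the arcs of $H$. Two vertices in the same weak component are therefore joined by a sequence of distinct clusters in which consecutive clusters meet. This gives a directed walk of cost at most $3\sum_Yc(Y)<3\Delta/14$. ♦

### 5.2 Exchanging legs

We next build a plan with a good ratio of profit to cost, ignoring the budget for the moment.

**Lemma 5** *In polynomial time we can find a plan $F$, with all its legs in $H$, such that $p(F)\ge\theta$ and $p(F)\ge\mu c(F)/2$.*

**Proof:** Let $\Phi(F)=p(F)-\mu c(F)/2$. Start with the plan of base legs, for which $\Phi\ge0$. We show that, as long as $p(F)<\theta$, we can increase $\Phi$ by more than $\theta/(2q)$. Since $\Phi(F)\le p(F)$, at most $2q$ steps are needed.

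Let $X=V(F)$. Let $w$ equal $p$ outside $X$ and zero on $X$. For each pair $(Z,S)$ of the packing, give weight $x_{Z,S}$ to each leg of $Z$. Give $B_i$ the slack of the $i$-th inequality (6). These weights form a fractional perfect matching between source and sink labels.

If each leg $P$ has value $w(P)-\mu c(P)$, the value of this fractional matching is at least

$$\sum_{(Z,S)}x_{Z,S}\big(p(S)-p(S\cap X)-\mu c(Z)\big)>4\theta-p(F),$$

by (7) and (8). The assignment polytope is integral. So we can compute a plan $F'$, made of these legs, with

$$\sum_{P\in F'}\big(w(P)-\mu c(P)\big)>4\theta-p(F). \tag{10}$$

For each leg $Q\in F$ with labels $(i,j)$, introduce an auxiliary arc $\overline Q$ of cost zero from $b_j$ to $a_i$. Follow each leg of $F'$ by the arc $\overline Q$ such that $Q$ has the same sink label. Follow $\overline Q$ by the leg of $F'$ that has the same source label as $Q$. This arranges the legs of $F'$ and the $q$ auxiliary arcs into closed walks. Apply Lemma 3 to each of them, with the auxiliary arcs distinguished. We obtain at most $q$ pieces.

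Let $Z$ be a piece, and let $\overline Q_1,\dots,\overline Q_r$ be its auxiliary arcs in cyclic order. The walk between $\overline Q_k$ and the next auxiliary arc is a leg in $H$. It has the source label of $Q_k$ and the sink label of $Q_{k+1}$, with indices modulo $r$. Replacing $Q_1,\dots,Q_r$ by these $r$ legs gives a plan $F_Z$.

Assign each vertex of $X$ to one leg of $F$ that visits it. Let $\lambda(Z)$ be the profit assigned to $Q_1,\dots,Q_r$. Then $p(F_Z)\ge p(F)-\lambda(Z)+w(Z)$ and $c(F_Z)\le c(F)+c(Z)$. The values $\lambda(Z)$ add up to $p(F)$, and the costs $c(Z)$ add up to $c(F')$. By Lemma 3 and (10),

$$\sum_Z\big(\Phi(F_Z)-\Phi(F)\big)\ \ge\ \frac12\sum_{P\in F'}\big(w(P)-\mu c(P)\big)-p(F)\ >\ \frac{4\theta-3p(F)}2\ >\ \frac\theta2 .$$

The best piece gives the required increase. A step adds at most the arcs of $F'$, so all plans have polynomial size. ♦

### 5.3 Restoring the budget

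**Lemma 6** *Suppose that $H$ has the path property of Lemma 4. From the plan $F$ of Lemma 5 we can obtain a good plan in polynomial time.*

**Proof:** If $c(F)\le\Delta$, then $F$ is good. Assume $c(F)>\Delta$. We cover $V(F)$ with few feasible plans. Join the legs of $F$ by the gates, obtaining proper circuits in $H$.

*Circuits of cost at most $\Delta$.* Let $C$ be their total cost. Start with each in its own group, and merge two groups whenever their joint cost is at most $\Delta$. At the end, all groups but at most one cost more than $\Delta/2$. By Lemma 2, the groups give at most $2C/\Delta+1$ feasible plans.

*Circuits of cost greater than $\Delta$.* Let $Z$ be such a circuit, read from any starting vertex. Take its longest initial subwalk of cost at most $4\Delta/7$, discard the next arc, and repeat on the remainder. Call these subwalks *blocks*; a block may be a single vertex. The blocks cover $V(Z)$. Each block but the last, together with its discarded arc, costs more than $4\Delta/7$. So there are at most $7c(Z)/(4\Delta)+1$ blocks.

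Let $W$ be a block from $u$ to $v$. We close it using simple paths provided by Lemma 4.

- If $W$ contains a gate, append a path from $v$ to $u$.
- Otherwise, choose a gate $g_i$ of $Z$. Append a path from $v$ to $b_i$, the gate $g_i$, and a path from $a_i$ to $u$. Neither simple path uses $g_i$.

In both cases we get a circuit that traverses each gate at most twice and costs at most $4\Delta/7+6\Delta/14=\Delta$. By Lemma 2, two feasible plans cover $V(W)$. The number of plans needed for $Z$ is therefore at most

$$\frac{7c(Z)}{2\Delta}+2\le\frac{11c(Z)}{2\Delta}.$$

Altogether, $V(F)$ is covered by at most $11c(F)/(2\Delta)+1\le13c(F)/(2\Delta)$ feasible plans. The best of them has profit at least

$$\frac{2\Delta\,p(F)}{13\,c(F)}\ge\frac{\mu\Delta}{13}>\theta .$$

The number of plans constructed is also polynomial, since there are at most two for each vertex occurrence in the circuits of $F$. ♦

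**Theorem 3** *The AOP has a deterministic polynomial-time $38\alpha$-approximation algorithm.*

**Proof:** By Theorem 2 and Lemmas 4 to 6, we find a good plan whenever (1) holds. Try all targets $\theta=(38/37)^k/(37\alpha)$, $k=0,1,\dots$, that do not exceed $p(N)$. Return the best feasible plan found, including the plan of base legs. If $\mathrm{OPT}>0$, then $\mathrm{OPT}\ge1$, and the largest target satisfying (1) exceeds $\mathrm{OPT}/(38\alpha)$. ♦

## 6 The algorithms for the TOARP

### 6.1 One vehicle

Let $K=1$. Subdivide each optional arc $a$ by a new vertex of profit $s_a$, placing the time $t_a$ on the first half. Give all other vertices profit zero, and call this profit function $p$. A walk between original vertices visits the new vertex exactly when it traverses $a$.

Any solution can be written as $e_1P_1e_2P_2\cdots e_mP_m$, where $e_1,\dots,e_m$ is an ordering of $R$ and the $P_i$ are walks.

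A *link* is a pair $(e,e')$ of distinct arcs of $R$. A *walk for the link* leads from the head of $e$ to the tail of $e'$. Its *excess* is its time minus the shortest time between these two vertices. A set $L$ of links is *connecting* if both of the following hold:

- no two links have the same first arc or the same second arc;
- adding to $R$ an arc from the head of $e$ to the tail of $e'$, for each $(e,e')\in L$, gives a weakly connected graph.

A route *follows* $L$ if it can be written as above with $e'$ the cyclic successor of $e$ for every $(e,e')\in L$.

The walks for the links have fixed ends, which makes them easier to handle.

**Lemma 7** *Suppose that $\ell\ge1$ links are given, each admitting a walk, and let $\Delta>0$. The problem of choosing a walk for each link, with total excess at most $\Delta$ and maximum profit, has a polynomial-time $6\alpha$-approximation algorithm.*

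**Proof:** Let $P_1^*,\dots,P_\ell^*$ be optimal, with profit $\mathrm{OPT}'$. It suffices to reach profit $\theta$ whenever $\mathrm{OPT}'\ge5\alpha\theta$, since we can then try targets in geometric progression with ratio $6/5$. Put $\nu=2\theta/\Delta$ and $\varepsilon=\theta/\ell$.

Process the links in order. At link $i$, let $w_i$ equal $p$ on the vertices not visited by the walks chosen so far, and zero elsewhere. For $h=0,\dots,5\ell$, apply Lemma 1 with prizes $w_i$ and target $h\varepsilon$, allowing excess at most $\Delta$. Among the walks found, choose one that maximizes $h\varepsilon-\nu\cdot\text{excess}$. The walk for $h=0$ has excess zero. Hence the chosen walk adds a profit of at least $\nu$ times its excess. Stop as soon as the total profit reaches $\theta$.

Suppose that this happens. The walks before the last one have total excess less than $\theta/\nu=\Delta/2$. If the total excess including the last one is at most $\Delta$, keep them all. Otherwise the last walk has excess greater than $\Delta/2$, and thus profit greater than $\theta$, and we keep it alone. Use shortest paths for all other links.

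Suppose instead that the final profit is less than $\theta$. Then $\sum_iw_i(P_i^*)\ge\mathrm{OPT}'-\theta\ge4\alpha\theta$. At link $i$, the level

$$h_i^*=\min\{5\ell,\lfloor w_i(P_i^*)/(\alpha\varepsilon)\rfloor\}$$

was available with excess at most that of $P_i^*$. These levels satisfy $\varepsilon\sum_ih_i^*\ge\min\{5\theta,\,4\theta-\ell\varepsilon\}=3\theta$. By the choice rule, the final profit is at least $3\theta-\nu\Delta=\theta$, a contradiction. ♦

**Theorem 4** *Let $K=1$, let $\kappa$ be arbitrary, and let a connecting set $L$ be given. Suppose that some feasible solution follows $L$, and let $\mathrm{OPT}_L$ be the largest profit of such a solution. In polynomial time we can find a feasible solution of profit at least $\mathrm{OPT}_L/(44\alpha)$. If $L=\emptyset$, the factor is $38\alpha$.*

**Proof:** Take one source at the head of each arc of $R$ that is not the first arc of a link. Take one sink at the tail of each arc of $R$ that is not the second arc of a link. There are $q=|R|-|L|$ of each.

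A solution that follows $L$ consists of $R$, a walk for each link, and a plan for these sources and sinks. Conversely, the union of $R$, any walks for the links, and any plan is a balanced multigraph. It is connected because $L$ is connecting. An Euler tour of it is a solution, although it need not follow $L$.

Compute a plan $F_0$ of minimum time, and number the sinks so that its legs have labels $(i,i)$. This plan is a minimum-cost flow from the sources to the sinks, with no capacities on the arcs. By flow duality (see [18]), we can compute integer potentials $\phi$ such that

$$c_{uv}=t_{uv}+\phi_u-\phi_v$$

is nonnegative on every arc and zero on the arcs of $F_0$. The potentials telescope along each leg, so $c(F)=t(F)-t(F_0)$ for every plan $F$.

Let $T_0$ be the total time of $R$, of $F_0$ and of shortest walks for the links. No solution that follows $L$ takes less time, so $T_0\le T$. Put $\Delta=T-T_0+\frac12$. Since times are integers, the route obtained from link walks and a plan $F$ is feasible exactly when $c(F)$ plus the total excess of the link walks is at most $\Delta$.

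We build two feasible solutions.

1. Apply Theorem 3 to the AOP with costs $c$, budget $\Delta$ and base legs $F_0$. Use shortest walks for the links.
2. Apply Lemma 7 to the links with budget $\Delta$. Use the plan $F_0$.

If $q=0$ or $L=\emptyset$, the corresponding problem is empty and is skipped. The optima of the two problems add up to at least $\mathrm{OPT}_L$. If $z$ is the larger of the two profits obtained, then $\mathrm{OPT}_L\le38\alpha z+6\alpha z$. The second term is absent when $L=\emptyset$. ♦

We can now prove the main result.

**Theorem 5** *Let $K=1$. There is a deterministic algorithm that either correctly reports infeasibility or returns a feasible solution with at least $1/(44\alpha)$ of the optimal profit. Its running time is $|R|^{2\kappa-2}$ times a polynomial in the input size. For $\kappa=1$, the factor is $38\alpha$. In particular, by [20], for every fixed $\kappa$ there is a polynomial-time approximation algorithm whose factor is an absolute constant.*

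**Proof:** Write an optimal solution as $e_1P_1\cdots e_mP_m$. The cyclically consecutive pairs $(e_i,e_{i+1})$ connect the components of $R$. Hence $\kappa-1$ of them form a connecting set that this solution follows.

Try all connecting sets of $\kappa-1$ links, of which there are at most $|R|^{2\kappa-2}$. Discard those for which $T_0$ is undefined or exceeds $T$. For each remaining set, the construction in Theorem 4 returns a feasible solution, and we output the best. If no set remains, the instance is infeasible. ♦

**Note 4** For a walk with given ends, $c$ and $t$ differ by a constant. The subroutine can therefore always be run on the subdivided graph $G$ with its original times. Any better value of $\alpha$ available for a class of networks carries over.

**Note 5** Theorem 4 is also useful when $\kappa$ is large. A carrier that already operates a feasible route can read a connecting set of $\kappa-1$ links from it. The guarantee then holds against every feasible route that keeps those pairs consecutive.

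### 6.2 Several vehicles

By Note 1, a guarantee for fleets must either avoid the decision of how to share the required arcs or relax the time limit. We give one result of each kind. The first uses the standard greedy argument for several routes (see [5]).

**Theorem 6** *Fix $\kappa_0$. Suppose that a partition $R_1,\dots,R_K$ of $A_R$ is given, that vehicle $k$ must traverse $R_k$, and that each $R_k$ forms at most $\kappa_0$ components together with the depot. This problem has a polynomial-time $(44\alpha+1)$-approximation algorithm that respects the time limit.*

**Proof:** Assume that the problem is feasible. For $k=1,\dots,K$, apply Theorem 5 with required arcs $R_k$, giving profit zero to the optional arcs already traversed. Let $X$ be the final set of optional arcs traversed. Let $O_k$ be the set traversed by vehicle $k$ in an optimal solution, and let $z^*$ be the optimal profit. Route $k$ adds a profit of at least $s(O_k\setminus X)/(44\alpha)$. Summing over $k$ gives $s(X)\ge(z^*-s(X))/(44\alpha)$. ♦

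Now let the vehicles share the required arcs. For $a=(u,v)$, let $\rho_a=d(1,u)+t_a+d(v,1)$. No feasible route contains an arc with $\rho_a>T$. We therefore remove such arcs from $A'$, and a feasible instance has none in $A_R$. Let $\rho\le T$ be the largest $\rho_a$ over $A_R\cup A'$, or zero if this set is empty. The next proof adapts the tour splitting of Frederickson, Hecht and Kim [12].

**Theorem 7** *Fix $\kappa_0$, and let $K$ be part of the input. For every feasible instance with $\kappa\le\kappa_0$, in polynomial time we can find a solution with at least $1/(44\alpha)$ of the optimal profit in which every route takes time at most*

$$T'=T+(1-1/K)\rho\le(2-1/K)\,T .$$

**Proof:** The concatenation of $K$ optimal routes is a solution for one vehicle with time limit $KT$. Theorem 5 thus gives a route $W$ of time at most $KT$ that traverses all required arcs and has the stated profit.

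Choose one traversal of each arc of $A_R\cup A'$ that appears in $W$, and number these traversals in order, starting from the depot. Suppose that the $i$-th goes from $u_i$ to $v_i$, starting at time $t_i^-$ and ending at time $t_i^+$. Define

$$\mathrm{in}(i)=t_i^--d(1,u_i),\qquad \mathrm{out}(i)=t_i^++d(v_i,1).$$

Then $\mathrm{in}(i)\ge0$, $\mathrm{out}(i)\le KT$ and $\mathrm{out}(i)-\mathrm{in}(i)\le\rho\le T'$. For $i\le i'$, the route that goes to $u_i$, follows $W$ to $v_{i'}$ and returns to the depot takes time $\mathrm{out}(i')-\mathrm{in}(i)$.

Let $i_1=1$. Given $i_k$, let $i_{k+1}$ be the first index after $i_k$ with $\mathrm{out}(i_{k+1})>\mathrm{in}(i_k)+T'$, if there is one. Route $k$ services the traversals $i_k,\dots,i_{k+1}-1$, or all the remaining ones if $i_{k+1}$ does not exist. It takes time at most $T'$.

We have $\mathrm{in}(i_{k+1})>\mathrm{in}(i_k)+T'-\rho$. If $i_{K+1}$ existed, then

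$$\mathrm{out}(i_{K+1})>(K-1)(T'-\rho)+T'=KT,$$

which is impossible. So at most $K$ routes are used, and the other vehicles stay at the depot. ♦

## 7 Conclusions

We have shown that required arcs in a bounded number of components change the approximability of one-vehicle directed orienteering by at most a constant factor, even under a strict time limit. Together with [20], this gives a constant-factor algorithm for that case of the TOARP. The guarantee extends to fleets whose required arcs are assigned in advance, with boundedly many components per vehicle. For fleets that share the required arcs, it holds with an overrun of at most one round trip from the depot.

The constants have not been optimized, and we make no claim about computational performance. The running time is polynomial only for fixed $\kappa$, and Note 1 shows that some restriction on $\kappa$ is necessary unless P = NP. Our proof relies on the bipartite matching between the ends and the beginnings of directed contracts. It does not cover required edges that may be serviced in either direction, and we leave that case open.
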